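# On the Power of Optimism in Lipschitz Games: A Majorizing Measure Theorem for Self-Play

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies when optimism can remove the horizon from the regret if the losses are only Lipschitz, with no convexity or smoothness. Players use mixed strategies on a known compact metric space and observe their own expected loss functions. For a fixed number of players, we prove that the minimax individual regret of deterministic uncoupled dynamics over $T$ rounds is, up to constant factors,

$$\Gamma_T=\inf_{\pi}\sup_{u}\int_0^\infty\min\Big\{T,\ \log\frac1{\pi(B(u,r))}\Big\}\,dr,$$

where $\pi$ ranges over probability measures and $B(u,r)$ is a ball. Hence such dynamics can keep the regret bounded, uniformly over time and games, if and only if Talagrand's functional $\gamma_1$ of the space is finite. On $[0,1]^d$ the minimax regret is $\Theta(\min\{T,d\})$, whereas discretization gives $\mathcal O(d\log T)$. The upper bound holds in general-sum games and is attained by a new algorithm, Optimistic-Chaining. When $\gamma_1$ is finite, it needs neither the horizon nor the variation of the losses, and it meets known constraints in expectation without Slater's condition. The lower bound holds already in two-player zero-sum games. We make no claim of computational efficiency.

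## 1 Introduction

Optimistic algorithms treat the latest loss as a forecast of the next one, so their guarantees depend on how much the environment changes. In constrained online convex optimization (COCO), [Zhang *et al.*, 2025] obtain $\mathcal O(\sqrt{V_t})$ regret and constant violation, where $V_t$ is the gradient variation. Their bounds contain no function of the horizon, and their algorithm is told neither $T$ nor $V_T$. The analysis needs convex, smooth losses and constraints.

A central use of such bounds is self-play, where the environment consists of other learners, as when several flows share a network. If each learner moves slowly, each sees a small variation, and low individual regret gives fast convergence to coarse correlated equilibria. This reasoning recently led to constant regret in all finite games [Liu *et al.*, 2026; Abbadi *et al.*, 2026; Soleymani and Piliouras, 2026].

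However, rates, prices and schedules range over infinite sets, and their payoffs often have kinks or several local optima. The finite-game bounds grow with the logarithm of the number of actions. Applied to a net of $\mathcal N(r)$ points at resolution $r$, they give regret of order $rT+\log\mathcal N(r)$, which is unbounded in $T$ on every infinite space. This leads to the following question:

*Without convexity or smoothness, on which decision spaces can optimism remove the horizon from the regret, and what is the best regret when it cannot?*

We answer both parts for deterministic dynamics with mixed strategies and full-information feedback.

- **Algorithm Design:** Optimistic-Chaining regularizes by entropy at all scales of the space and extrapolates the latest loss over an exponentially distributed distance. A virtual queue stores the predicted gain from this extrapolation and spends it on a smaller learning rate.
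- **Theoretical guarantees:** In every $N$-player Lipschitz game, each player has regret $\mathcal O(N\sqrt{\log N}\,\Gamma_T)$. If $\Gamma_\infty<\infty$, a single algorithm has this bound with $\Gamma_\infty$ at all times. The key fact is that the mixed extension of a Lipschitz game is smooth in a norm that measures half a derivative.
- **Lower bound:** On every compact metric space, every deterministic dynamics has regret $\Omega(\Gamma_T)$ in some two-player zero-sum Lipschitz game, even if the players pool their observations.

| Decision space | Finite-game bound on a net | Minimax regret (this paper) |
|---|---|---|
| $m$ actions | $\mathcal O(\log m)$ | $\Theta(\min\{T,\log m\})$ |
| $[0,1]^d$, Lipschitz losses | $\mathcal O(d\log T)$ | $\Theta(\min\{T,d\})$ |
| $[0,1]^d$, modulus of continuity $\omega$ | unbounded in $T$ | $\Theta\big(\int_0^T\omega(e^{-t/d})\,dt\big)$ |
| $\log\mathcal N(r)\asymp r^{-p}$, $0<p<1$ | $\mathcal O(T^{p/(p+1)})$ | $\Theta(1)$ |
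| $\log\mathcal N(r)\asymp r^{-p}$, $p>1$ | $\mathcal O(T^{p/(p+1)})$ | $\Theta(T^{1-1/p})$ |

Table 1: Individual regret of deterministic full-information dynamics with a fixed number of players. In the last two rows, chaining against arbitrary losses gives the exponent $\max\{1/2,1-1/p\}$, so self-play improves the exponent exactly when $p<2$.

### 1.1 Related Work

**Optimism and COCO:** Gradient-variation bounds were developed by [Chiang *et al.*, 2012; Rakhlin and Sridharan, 2013] and brought to COCO by [Qiu *et al.*, 2023]. We take from [Zhang *et al.*, 2025] the form of our trade-off parameter, a square root of the observed variation plus a queue length. Optimistic regret bounds for nonconvex Lipschitz losses in $\mathbb R^d$ appear in [Suggala and Netrapalli, 2020].

**Optimism in games:** The individual regret in finite games was reduced to $T^{1/4}$ by [Syrgkanis *et al.*, 2015] and to a polylogarithm by [Daskalakis *et al.*, 2021]. Constant bounds are given in the three papers cited above and in [Ha and Luo, 2026]. For $m$ actions, [Soleymani and Piliouras, 2026] obtain $\mathcal O(\sqrt N\log m)$, which is better in $N$ than our bound, and they note the lack of sharp lower bounds. The idea of slowing a learner whose regret is negative is explicit in [Soleymani *et al.*, 2025]. For infinite action sets, [Farina *et al.*, 2022] prove $\mathcal O(\log T)$ regret in smooth convex games, and [Daskalakis and Golowich, 2022] prove $\tilde{\mathcal O}(T^{1/4})$ in binary games of finite Littlestone dimension.

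**Chaining and lower bounds:** The quantity $\Gamma_\infty$ is the measure form of $\gamma_1$, and the greedy partition that we use is Talagrand's [Talagrand, 1996; Talagrand, 2001]. Chaining algorithms for adversarial losses appear in [Cesa-Bianchi *et al.*, 2017], and multiscale entropy in [Bubeck *et al.*, 2018]. Our hard game uses a telescoping chain of rank-one terms hidden from past queries, as in [Kornowski and Shamir, 2024]. Its factors come from the extreme-point argument of [Beck and Fiala, 1981].

## 2 Online Learning and Games on a Metric Space

Let $(\mathcal X,\rho)$ be the decision space and $B(u,r)$ the closed ball. Write $\langle f,\mu\rangle=\int f\,d\mu$. Logarithms are natural, and $C$ denotes absolute constants. Throughout,

$$\epsilon_k=4^{-k},\qquad \sigma_k=\epsilon_k/8\qquad(k\ge0).$$

In round $t$, a learner selects a Borel probability measure $\mu_t$ on $\mathcal X$ and then observes the function $f_t$. Given constraint functions $\boldsymbol g$, possibly none, its regret is

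$$\mathcal R(t)=\sup_{\mu:\ \langle\boldsymbol g,\mu\rangle\le\boldsymbol 0}\ \sum_{s=1}^t\langle f_s,\mu_s-\mu\rangle .$$

The benchmark may share time among infeasible points, provided that it meets the constraints on average.

We measure variation with the seminorm

$$\|f\|_*^2=\sum_{k\ge0}\frac{\operatorname{osc}_k(f)^2}{\epsilon_k},\qquad \operatorname{osc}_k(f)=\sup_{\rho(x,y)\le\epsilon_k}|f(x)-f(y)|.$$

Put $f_0=0$, $v_t=\|f_t-f_{t-1}\|_*^2$ and $V_t=\sum_{s\le t}v_s$. Since $\|f\|_*^2\le\frac43\operatorname{Lip}(f)^2$, for differentiable losses on a convex set we have $V_t\le\frac43\sum_{s\le t}\sup_x\|\nabla f_s(x)-\nabla f_{s-1}(x)\|_2^2$.

In a game with $N\ge2$ players, player $i$ has a loss $\phi_i:\mathcal X^N\to\mathbb R$. She observes $f^i_t=\phi_i(\cdot,\mu_t^{-i})$, the expectation over the others' independent strategies, and her regret is $\mathcal R_i(t)$. The dynamics are *deterministic and uncoupled* if $\mu^i_t$ is a function of $f^i_1,\dots,f^i_{t-1}$. Nobody knows any $\phi_i$ in advance.

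**Assumption 1.** *The space $\mathcal X$ is compact, has diameter $1$, and is known.*

**Assumption 2.** *Each $f_t$ is $1$-Lipschitz. In a game, each $\phi_i$ is $1$-Lipschitz in each of its $N$ arguments.*

**Assumption 3.** *If a learner has constraints, they are known continuous functions of her own decision, and some $\mu$ satisfies $\langle\boldsymbol g,\mu\rangle\le\boldsymbol 0$.*

The unit constants are normalizations. For $T\in\{1,2,\dots,\infty\}$, define

$$\Gamma_T=\inf_\pi\sup_{u\in\mathcal X}\int_0^1\min\Big\{T,\ \log\frac1{\pi(B(u,r))}\Big\}\,dr. \tag{1}$$

Two points at distance $1$ have disjoint open balls of radius $1/2$, one of which has mass at most $1/2$. Thus $\Gamma_T\ge\frac12\log2$.

## 3 Optimistic-Chaining

Fix $T$ with $\Gamma_T<\infty$. We first build a tree of cells and then define the algorithm on it.

Let $H_0,H_1,\dots$ be *priorities*: functions on $\mathcal X$ that attain a maximum on every nonempty subset. The only cell of level $0$ is $\mathcal X$. To split a cell of level $k$, choose a point of the cell maximizing $H_k$. The points of the cell within distance $\sigma_k$ of it form the first child. Repeat on the remainder, which is exhausted in finitely many steps by compactness. We call the result a *greedy tree*. Its level-$k$ cells are Borel sets of diameter at most $\epsilon_k$.

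Let $\ell_k(u)$ be the rank, among its siblings, of the level-$(k+1)$ cell containing $u$. The point $u$ was available when each of the first $\ell_k(u)$ centers was chosen. Hence:

**(P)** *The ball $B(u,\epsilon_k)$ contains $\ell_k(u)$ points $z$ that are pairwise more than $\sigma_k$ apart and satisfy $H_k(z)\ge H_k(u)$.*

Define the cost of the tree by

$$\Sigma_T=\sup_u\sum_{k\ge0}\epsilon_k\min\{T,\log\ell_k(u)\}.$$

Each infinite branch represents the unique point in the closures of all its cells. Let $\pi^\circ$ be the measure on branches that divides a cell's mass among its children in proportion to $\ell^{-2}$. The child of rank $\ell$ receives a share of at least $1/(2\ell^2)$. Every finite part of a branch is the path of some point, so exchanging sums shows that the ranks along any branch satisfy

$$\sum_k\epsilon_k\sum_{l\le k}\big(\log2+2\min\{T,\log\ell_l\}\big)\le\tfrac43(1+2\Sigma_T). \tag{2}$$

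**Lemma 1.** *Every greedy tree satisfies $\Gamma_T\le1+2\Sigma_T$. Some greedy tree satisfies $\Sigma_T\le22\,\Gamma_T$.*

*Proof.* Use the image of $\pi^\circ$ in (1). For $r\in[\epsilon_{k+1},\epsilon_k]$, the ball $B(u,r)$ has mass at least $\prod_{l\le k}(2\ell_l(u)^2)^{-1}$. This interval has length $\frac34\epsilon_k$, and $\min\{T,\cdot\}$ is subadditive, so (2) gives the first claim.

For the second, let $\pi$ attain (1) within a factor $33/32$, and take $H_k(x)=-\lfloor1/\pi(B(x,\sigma_k/2))\rfloor$, allowing $-\infty$. The points in (P) have disjoint balls of radius $\sigma_k/2$, one of which has mass at most $1/\ell_k(u)$. Comparing priorities gives $\ell_k(u)\le1/\pi(B(u,\epsilon_k/16))$. Thus $\epsilon_k\min\{T,\log\ell_k(u)\}$ is at most $64/3$ times the part of the integral in (1) over $[\epsilon_k/64,\epsilon_k/16]$. Sum over $k$. □

Take the second tree of Lemma 1. Delete all children of rank above $e^T$ with their descendants, and define $\pi^\circ$ on what remains by the same rule. Nothing is deleted when $T=\infty$. Let $\Omega$ be the compact space of remaining branches. The algorithm keeps measures on $\Omega$ and plays their images in $\mathcal X$. We regard functions on $\mathcal X$ as functions on $\Omega$.

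Let $\mu^{(k)}$ be the distribution of the level-$k$ cell under $\mu$. Define

$$\Psi(\mu)=\sum_{k\ge0}\epsilon_k\,\mathrm{KL}\big(\mu^{(k+1)}\,\|\,\pi^{\circ(k+1)}\big),\qquad \|\mu-\nu\|^2=\sum_{k\ge0}\epsilon_k\,\mathrm{TV}\big(\mu^{(k+1)},\nu^{(k+1)}\big)^2,$$

$$P(\theta)=\underset{\mu:\ \langle\boldsymbol g,\mu\rangle\le\boldsymbol 0}{\arg\min}\ \langle\theta,\mu\rangle+\Psi(\mu),\qquad M=64\,\Gamma_T\ge22 .$$

Below, $S$ is exponential with mean $1$. The algorithm averages over $S$, so it is deterministic.

---

**Algorithm 1** Optimistic-Chaining

**Initialization:** $f_0=0$ and $V_0=Q_0=0$.

**for** $t=1,2,\dots$ **do**

1. **Set the parameters:**
$$c_t=(1+V_{t-1}/M)^{-1/2},\qquad \lambda_t=\frac1{c_t}+\frac{Q_{t-1}}{8M}.$$
Write $\lambda_t=\sum_{j\ge0}w_{j,t}2^j$ as a convex combination of two consecutive powers of two.

2. **Look ahead:** for each $j$, let
$$\theta_{j,t}=2^{-j}\Big(\sum_{s<t}w_{j,s}f_s+w_{j,t}f_{t-1}\Big),$$
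$$\nu_{j,t}=P(\theta_{j,t}),\qquad \mu_{j,t}=\mathbb E\,P(\theta_{j,t}+c_tSf_{t-1}).$$

3. **Play** $\mu_t=\sum_jw_{j,t}\mu_{j,t}$. Observe $f_t$ and compute $V_t$.

4. **Update the virtual queue:**
$$q_{j,t}=\langle f_{t-1},\nu_{j,t}-\mu_{j,t}\rangle,\qquad q_t=\sum_jw_{j,t}q_{j,t},\qquad Q_t=Q_{t-1}+q_t.$$

**end for**

---

The measure $\nu_{j,t}$ is an ordinary optimistic iterate with learning rate $2^{-j}$. The measure $\mu_{j,t}$ goes further in the direction of the forecast, and $q_{j,t}$ is what it gains if the forecast is right. As the gains accumulate, weight passes gradually to slower copies. The lookahead $c_t$ does not shrink with the queue, so the learner keeps gaining while it slows down. This makes its squared movement summable whenever the variation is bounded.

**Remark 1.** *Algorithm 1 observes whole loss functions and optimizes over measures. It is not a substitute for the inexpensive gradient method of [Zhang et al., 2025] on smooth convex problems, where their bounds are also free of the dimension.*

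## 4 Main Results

We first state the guarantee for one learner against arbitrary losses. Let $\mathcal S(t)=\sum_{s\le t}\|\mu_{s+1}-\mu_s\|^2$ be its movement.

**Theorem 1.** *Under Assumptions 1–3, suppose that $\Gamma_\infty<\infty$ and run Algorithm 1 with $T=\infty$. For every $t$, we have $\langle\boldsymbol g,\mu_t\rangle\le\boldsymbol 0$ and*

$$\mathcal R(t)\le8\sqrt{M(M+V_t)},\qquad \mathcal S(t)\le CM\big(1+\log(1+V_t/M)\big).$$

*For finite $T$ and no constraints, the same bounds hold for $t\le T$, with $M$ added to the regret bound and no condition on $\Gamma_\infty$.*

The second theorem determines the regret of self-play.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold, that there are no constraints, and that $T$ is finite.*

*(a) If all $N$ players run Algorithm 1, then $\mathcal R_i(t)\le CN\sqrt{\log N}\,\Gamma_T$ for all $i$ and all $t\le T$.*

*(b) For every deterministic two-player dynamics, even one in which each player sees both players' feedback, some zero-sum game satisfying Assumption 2 has $\max_i\mathcal R_i(T)\ge\Gamma_T/C$.*

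Part (b) extends to $N$ players by adding players who have zero loss and affect nobody. For fixed $N$, the minimax regret is therefore $\Theta(\Gamma_T)$, with constants independent of the space and the horizon.

**Corollary 1.** *Under Assumption 1, fix $N\ge2$. Some deterministic uncoupled dynamics has regret bounded uniformly over time and over all unconstrained games satisfying Assumption 2 if and only if $\Gamma_\infty<\infty$. In that case, Algorithm 1 with $T=\infty$ gives $\sup_t\mathcal R_i(t)\le CN\sqrt{\log N}\,\Gamma_\infty$. This bound also holds when each player has constraints satisfying Assumption 3.*

### Proof of Theorem 1

We begin with the geometry of the two norms. Part (iii) of the next lemma replaces smoothness in games.

**Lemma 2.** *Let $\mu,\nu$ be probability measures on $\Omega$.*

*(i) For Lipschitz $f$, $|\langle f,\mu-\nu\rangle|\le\|f\|_*\|\mu-\nu\|$.*

*(ii) The function $\Psi$ is weakly lower semicontinuous and $1$-strongly convex in $\|\cdot\|$, and $0\le\Psi\le M$.*

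*(iii) If $\phi(x,y)$ is $1$-Lipschitz in each argument, then $\|\phi(\cdot,\mu)-\phi(\cdot,\nu)\|_*\le6\|\mu-\nu\|$.*

*Proof.* Put $\tau_k=\mathrm{TV}(\mu^{(k+1)},\nu^{(k+1)})$. Let $f^{[k]}$ assign to each branch the infimum of $f$ over the branches with the same level-$k$ cell. Then $f^{[0]}$ is constant and $f^{[k]}\to f$ uniformly. The difference $f^{[k+1]}-f^{[k]}$ depends only on the level-$(k+1)$ cell and lies in $[0,\operatorname{osc}_k(f)]$. Hence

$$|\langle f,\mu-\nu\rangle|\le\sum_k\operatorname{osc}_k(f)\,\tau_k, \tag{3}$$

and Cauchy–Schwarz gives (i).

Each relative entropy in $\Psi$ is nonnegative and continuous, and is $1$-strongly convex in total variation by Pinsker's inequality. It is also at most the $\mu$-expectation of $\log(1/\pi^\circ(A))$, where $A$ is the cell at that level. All remaining ranks have $\log\ell\le T$, so (2) gives $\Psi\le\frac43(1+44\Gamma_T)\le M$. This proves (ii).

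For (iii), let $\delta=\phi(\cdot,\mu)-\phi(\cdot,\nu)$ and $\rho(x,x')\le\epsilon_l$. The function $\phi(x,\cdot)-\phi(x',\cdot)$ is $2$-Lipschitz and bounded by $\epsilon_l$, so its $\operatorname{osc}_k$ is at most $2\min\{\epsilon_k,\epsilon_l\}$. By (3),

$$\frac{\operatorname{osc}_l(\delta)}{\sqrt{\epsilon_l}}\le2\sum_k2^{-|k-l|}\sqrt{\epsilon_k}\,\tau_k .$$

Young's convolution inequality and $\sum_{n\in\mathbb Z}2^{-|n|}=3$ finish the proof. □

When $T=\infty$, every measure on $\mathcal X$ lifts to $\Omega$ by sending each point to its branch. The feasible set in the definition of $P$ is thus nonempty, convex and weakly compact in both cases of Theorem 1. By (ii), $P(\theta)$ exists and is unique, and the objective at any feasible $\mu$ exceeds its minimum by at least $\frac12\|\mu-P(\theta)\|^2$. Adding two such inequalities gives

$$\|P(\theta)-P(\theta')\|^2\le\langle\theta'-\theta,\ P(\theta)-P(\theta')\rangle . \tag{4}$$

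By (i), $P$ is $1$-Lipschitz from $\|\cdot\|_*$ to $\|\cdot\|$. Each $\mu_t$ is an average of values of $P$, so it is feasible.

The next lemma shows that the predicted gain controls the effect of a learning step on the played measure.

**Lemma 3.** *Fix Lipschitz functions $\theta,f$ and $c>0$. Let*

$$\nu=P(\theta),\qquad \bar P(b)=\mathbb E\,P\big(\theta+(b+cS)f\big),\qquad q=\langle f,\nu-\bar P(0)\rangle.$$

*Then $q\ge0$ and $\|\bar P(0)-\nu\|\le\sqrt{cq}$. Moreover, for $0\le b\le2c$,*

$$\|\bar P(b)-\bar P(0)\|\le16\,b\sqrt{q/c}.$$

*Proof.* Let $D(s)=P(\theta+sf)-\nu$ and $\alpha(s)=-\langle f,D(s)\rangle$. By (4), $\alpha$ is nondecreasing and $\|D(s)\|^2\le s\,\alpha(s)$. Since $\alpha(0)=0$, we get $q=\mathbb E\,\alpha(cS)\ge0$. Cauchy–Schwarz gives

$$\|\mathbb E D(cS)\|\le\mathbb E\sqrt{cS\,\alpha(cS)}\le\sqrt{cq}.$$

The exponential law is memoryless, so

$$\mathbb E D(cS)=e^{-b/c}\,\mathbb E D(b+cS)+\mathbb E[D(cS);\,cS\le b].$$

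Rearranging,

$$\bar P(b)-\bar P(0)=(e^{b/c}-1)\,\mathbb E D(cS)-e^{b/c}\,\mathbb E[D(cS);\,cS\le b].$$

The norm of the right side is at most $(e^{b/c}-1)\big(\sqrt{cq}+\sqrt{b\,\alpha(b)}\big)$. Monotonicity gives $q\ge e^{-b/c}\alpha(b)$. For $b\le2c$, the bound is therefore at most $3.2\,(b/c)(1+\sqrt2\,e)\sqrt{cq}\le16\,b\sqrt{q/c}$. □

We record some consequences of the definitions. We have $0\le q_t\le1$ and $v_t\le16/3\le M/4$. The sequence $\lambda_t$ is nondecreasing, $c_t\le1\le\lambda_t$, and

$$c_t^2\le\tfrac54c_{t+1}^2,\qquad \frac1{c_{t+1}}-\frac1{c_t}\le\frac{c_tv_t}{2M}. \tag{5}$$

Finally, whenever $w_{j,t}>0$,

$$2^j\le2\lambda_t,\qquad 2^{-j}\le2/\lambda_t\le2c_t. \tag{6}$$

#### Movement

We claim that

$$\|\mu_{t+1}-\mu_t\|\le6c_t\sqrt{v_t}+\frac{33}{\lambda_t}\sqrt{q_t/c_t}. \tag{7}$$

Introduce $\tilde\mu=\sum_jw_{j,t}\,\mathbb E\,P(\theta_{j,t+1}+c_tSf_t)$. It mixes the same measures as $\mu_{t+1}$, but with the old weights and the old lookahead.

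As $\lambda$ increases, the weights move in total variation at speed at most $2/\lambda$. The exponential laws with means $c_t$ and $c_{t+1}$ are within total variation $c_t/c_{t+1}-1$. Since $\|\mu-\nu\|\le2\,\mathrm{TV}(\mu,\nu)$, (5) gives

$$\|\mu_{t+1}-\tilde\mu\|\le\frac{4(\lambda_{t+1}-\lambda_t)}{\lambda_t}+2\Big(\frac{c_t}{c_{t+1}}-1\Big)\le\frac{3c_tv_t}M+\frac{q_t}{2M\lambda_t}\le c_t\sqrt{v_t}+\frac{\sqrt{q_t/c_t}}{\lambda_t}.$$

Now fix $j$ with $w_{j,t}>0$ and put $b=2^{-j}w_{j,t+1}$. By (6), $b\le2/\lambda_t\le2c_t$. We have

$$\theta_{j,t+1}+c_tSf_t=\theta_{j,t}+(b+c_tS)f_{t-1}+\big(2^{-j}w_{j,t}+b+c_tS\big)(f_t-f_{t-1}).$$

As $P$ is $1$-Lipschitz, dropping the last term changes the expectation of $P$ by at most $5c_t\sqrt{v_t}$. By Lemma 3, the remaining expectation is within $32\lambda_t^{-1}\sqrt{q_{j,t}/c_t}$ of $\mu_{j,t}$. Averaging over $j$ and using concavity of the square root proves (7).

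It remains to sum the squares of the two terms. By (5),

$$\sum_{s\le t}c_s^2v_s\le\frac54M\sum_{s\le t}\frac{v_s}{M+V_s}\le\frac54M\log(1+V_t/M).$$

For the second term, group the rounds by the integer $n\ge0$ with $2^n\le1/c_s<2^{n+1}$. Since $q_s\le1$, each group contributes

$$\sum_s\frac{q_s}{c_s\lambda_s^2}\le2^{n+2}\sum_s\frac{q_s}{(2^n+Q_s/(8M))^2}\le2^{n+2}\int_0^\infty\frac{dQ}{(2^n+Q/(8M))^2}=32M.$$

There are at most $1+\log(1+V_t/M)$ groups. This proves the bound on $\mathcal S(t)$.

#### Regret Analysis

Fix a feasible measure $\mu^*$ on $\Omega$. We first apply the standard analysis of optimistic follow-the-regularized-leader to copy $j$. Put $\eta=2^{-j}$ and $F_s=\Psi+\eta\sum_{r\le s}w_{j,r}\langle f_r,\cdot\rangle$. By the optimality of $\nu_{j,s}$, every feasible $\mu$ satisfies

$$F_s(\mu)\ge F_{s-1}(\nu_{j,s})+\eta w_{j,s}\langle f_s,\nu_{j,s}\rangle+\tfrac12\|\mu-\nu_{j,s}\|^2+\eta w_{j,s}\langle f_s-f_{s-1},\mu-\nu_{j,s}\rangle.$$

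The last two terms sum to at least $-\frac12\eta^2w_{j,s}^2v_s$. Telescoping $\min F_s$ and using $0\le\Psi\le M$ and (6), we obtain

$$\sum_{s\le t}w_{j,s}\langle f_s,\nu_{j,s}-\mu^*\rangle\le2^jM+\sum_{s\le t}w_{j,s}c_sv_s. \tag{8}$$

Next, Lemma 3 gives

$$\langle f_s,\mu_{j,s}-\nu_{j,s}\rangle\le-q_{j,s}+\sqrt{v_sc_sq_{j,s}}\le-\tfrac12q_{j,s}+\tfrac12c_sv_s. \tag{9}$$

By (6), the copies that have had positive weight by time $t$ satisfy $\sum_j2^j\le4\lambda_t$. Sum (8) over these copies and add (9) with weights $w_{j,s}$:

$$\sum_{s\le t}\langle f_s,\mu_s-\mu^*\rangle\le4M\lambda_t-\frac{Q_t}2+\frac32\sum_{s\le t}c_sv_s\le\frac{4M}{c_t}+\frac32\sum_{s\le t}c_sv_s.$$

The queue has canceled. We have $M/c_t\le\sqrt{M(M+V_t)}$, and (5) gives $\sum_{s\le t}c_sv_s\le\sqrt{5M(M+V_t)}$. The right side is thus at most $8\sqrt{M(M+V_t)}$.

This completes the case $T=\infty$. For finite $T$ and no constraints, it suffices to compete with a point $u$. If the branch of $u$ survives, we are done. Otherwise let $k$ be the first level with $\log\ell_k(u)>T$, so that $T\epsilon_k\le\Sigma_T\le M$. First children are never deleted, so some branch of $\Omega$ passes through the level-$k$ cell of $u$. Using it as the comparator costs at most $t\epsilon_k\le M$. □

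### Proof of Theorem 2

#### Upper Bound

For $s\ge2$, change the opponents' strategies one at a time and apply Lemma 2(iii). This gives

$$\|f^i_s-f^i_{s-1}\|_*\le6\sum_{i'\ne i}\|\mu^{i'}_s-\mu^{i'}_{s-1}\|.$$

Therefore $V^i_t\le\frac43+36N\sum_{i'\ne i}\mathcal S_{i'}(t)$. Put $y=1+\max_iV^i_t/M$. The movement bound of Theorem 1 gives $y\le CN^2(1+\log y)$, and hence $y\le CN^2\log N$. The regret bound then gives

$$\mathcal R_i(t)\le8M\sqrt y+M\le CN\sqrt{\log N}\,\Gamma_T .$$

The same argument applies with $T=\infty$ and with constraints.

#### Lower Bound

Fix the dynamics, and let $R$ be the supremum of $\max_i\mathcal R_i(T)$ over zero-sum games satisfying Assumption 2. It suffices to prove $\Gamma_T\le CR$. We use antisymmetric functions $\phi$, so that each player's loss is $\phi(\text{own action},\text{opponent's action})$.

First, $R\ge1/2$. Of two points at distance $1$, one point $u$ has expected distance at least $1/2$ under the first player's initial strategy. Take $\phi(x,y)=\rho(x,u)-\rho(y,u)$.

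**Step 1: nested packings.** Choose $K\ge3$ with $T\sum_{k\ge K}\epsilon_k\le1$. Let $U_k=0$ for $k\ge K$. For $k<K$, define

$$U_k(x)=\max_Z\Big\{\epsilon_k\min\{T,\log|Z|\}+\min_{z\in Z}U_{k+3}(z)\Big\}, \tag{10}$$

where $Z$ ranges over nonempty subsets of $B(x,\epsilon_k)$ whose points are pairwise more than $\sigma_k$ apart. By compactness, each $U_k$ takes finitely many values.

Consider the greedy tree with priorities $H_k=U_{k+3}$. Property (P) gives

$$\epsilon_k\min\{T,\log\ell_k(u)\}\le U_k(u)-U_{k+3}(u)\qquad(k<K).$$

Let $U^*=\max_{k\le2}\max_xU_k(x)$. Telescoping gives $\Sigma_T\le3U^*+1$, so by Lemma 1,

$$\Gamma_T\le6U^*+3. \tag{11}$$

**Step 2: the game.** We build the game while simulating the dynamics, whose strategies are $\mu_t$ and $\mu_t'$. Start at a level $k\le2$ and a center $x$ that attain $U^*$, and let $h_0\equiv1$.

In the *stage* at level $k$, choose a maximizer $Z_k$ in (10) for the current center. For $z\in Z_k$, define the bump

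$$b_z(y)=\min\big\{1,\ [\,2-4\rho(y,z)/\sigma_k\,]^+\big\}.$$

The bumps of one stage have disjoint supports, and $b_z=1$ on the *plateau* $B(z,\sigma_k/4)$. Set $A=Z_k$. As long as the next round $t$ satisfies $t\le T$ and $|A|\ge4t$, do the following.

1. Take an extreme point of the polytope of vectors $\xi\in[-1,1]^A$ for which $\sum_z\xi_zb_z$ has integral zero under each of $\mu_1,\mu_1',\dots,\mu_t,\mu_t'$. There are $2t$ equations, so at least $|A|-2t\ge|A|/2$ coordinates are $\pm1$. After negating $\xi$ if necessary, at least $|A|/4$ coordinates equal $1$.

2. Set $h_t=\sum_{z\in A}\xi_zb_z$ and $a_t=\sigma_k/32$. Replace $A$ by $\{z:\xi_z=1\}$.

3. Give the players their round-$t$ feedback in the game
$$\phi^{(t)}(x,y)=\sum_{s=1}^ta_s\big(h_{s-1}(x)h_s(y)-h_s(x)h_{s-1}(y)\big).$$

A stage may contain no rounds. When it ends, choose any *survivor* $z\in A$ as the next center and move to level $k+3$. Stop when the level is at least $K$. Let $n\le T$ be the number of rounds simulated, let $x^*$ be the last survivor, and set $\phi=\phi^{(n)}$.

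For $s>t$, both $h_{s-1}$ and $h_s$ have integral zero under $\mu_t$ and $\mu_t'$. Later terms therefore do not alter the feedback of round $t$, and the simulation is the actual run of the dynamics on $\phi$.

Since $\epsilon_{k+3}+\sigma_{k+3}/2<\sigma_k/4$, all later bumps are supported in the survivor's plateau. In particular, $h_t(x^*)=1$ for every $t$.

**Step 3: the game is Lipschitz.** Embed $\mathcal X$ isometrically in a normed space and extend the bumps by the same formula. The regions $\{0<b_z<1\}$ of all bumps of all stages are pairwise disjoint, by the separation and nesting just noted. Differentiating along line segments gives:

$(\star)$ *A linear combination of bumps is $4\kappa$-Lipschitz if each level-$k$ bump has a coefficient of absolute value at most $\kappa\sigma_k$.*

With $e_t=h_t-h_{t-1}$, write

$$\phi(x,y)=\sum_te_t(y)\,a_th_{t-1}(x)-\sum_ta_th_{t-1}(y)\,e_t(x). \tag{12}$$

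Fix $y$. We have $h_t(y)=1$ until the first stage, if any, in which $y$ is outside the survivor's plateau, and $h_t(y)=0$ after that stage. Within that stage at most one bump is nonzero at $y$. Hence the sequence $h_t(y)$ has the form

$$1,\dots,1,\ \beta,\dots,\beta,\ \xi\beta,\ 0,\dots,0,\qquad \beta\in[0,1],\ |\xi|\le1,$$

where some parts may be absent. Thus $\sum_t|e_t(y)|\le3$. The sequence $a_t$ is nonincreasing, so each $a_th_{t-1}$ is $\frac18$-Lipschitz by $(\star)$. The first sum in (12) is therefore $\frac38$-Lipschitz in $x$.

The coefficient of a fixed level-$k$ bump in $h_t$ follows the pattern $0,\dots,0,1,\dots,1,\xi,0,\dots,0$. Its total variation is at most $4$, and it changes only in rounds with $a_t\le\sigma_k/32$. Since $|h_{t-1}(y)|\le1$, the second sum in (12) is a constant plus a combination of bumps with coefficients at most $\sigma_k/8$ in absolute value. By $(\star)$, it is $\frac12$-Lipschitz.

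So $\phi$ is $1$-Lipschitz in $x$, and by antisymmetry also in $y$.

**Step 4: the regret.** Put $a_t=0$ for $t>n$. Let $\mu$ be either strategy of a round $s\le T$, and let $y_t=\langle h_t,\mu\rangle$. Then $y_0=1$, all $y_t\le1$, and $y_t=0$ for $s\le t\le n$. Since $h_t(x^*)=1$,

$$\phi(x^*,\mu)=\sum_{t=1}^na_t(y_t-y_{t-1})=-a_1+\sum_{t=1}^n(a_t-a_{t+1})y_t\le-a_s.$$

The players' actual losses sum to zero. Comparing both with $x^*$ gives $\mathcal R_1(T)+\mathcal R_2(T)\ge2\sum_ta_t$, so $R\ge\sum_ta_t$.

Let $t_k$ be the total number of rounds simulated by the end of the stage at level $k$. Either $t_k=T$, or the stopping rule gives $|Z_k|\le4^{t_k}\cdot4(t_k+1)$. In both cases, $\min\{T,\log|Z_k|\}\le3t_k+2$.

Let $k(t)$ be the level of round $t$, so that $\epsilon_{k(t)}=256a_t$. Apply (10) along the survivors and exchange the sums:

$$U^*\le\sum_{\text{stages }k}\epsilon_k(3t_k+2)\le4\sum_{t=1}^n\epsilon_{k(t)}+3\le1024R+3.$$

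Together with (11) and $R\ge1/2$, this gives $\Gamma_T\le CR$. □

### Proof of Corollary 1

Sufficiency and the stated bound were shown in the proof of Theorem 2(a). Conversely, a uniform regret bound implies $\sup_{T<\infty}\Gamma_T<\infty$ by Theorem 2(b).

Choose measures $\pi_T$ that attain (1) within $1$, and pass to a subsequence converging weakly to some $\pi$. Every closed ball satisfies $\limsup_T\pi_T(B)\le\pi(B)$. Fatou's lemma, applied for each $u$, gives $\Gamma_\infty\le1+\sup_{T<\infty}\Gamma_T$. □

## 5 Examples

We evaluate $\Gamma_T$ for the spaces in Table 1. For $m\ge2$ points at mutual distance $1$, definition (1) gives $\Gamma_T=\min\{T,\log m\}$ directly.

**Continuous games on a cube:** Let $\omega:[0,1]\to[0,1]$ be continuous, concave and strictly increasing, with $\omega(0)=0$ and $\omega(1)=1$. Give $[0,1]^d$ the metric $\omega(\|x-y\|_\infty)$. Assumption 2 then says that the losses have modulus of continuity $\omega$ in each player's action. We claim that

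$$\frac18\int_0^T\omega(e^{-t/d})\,dt\ \le\ \Gamma_T\ \le\ \int_0^T\omega(e^{-t/d})\,dt .$$

The uniform measure gives mass at least $s^d$ to a ball of radius $\omega(s)$. Hence $\Gamma_T\le\int_0^1\min\{T,d\log(1/s)\}\,d\omega(s)$, which equals the upper bound by Fubini's theorem.

For any $\pi$ and a uniformly random center, such a ball has expected mass at most $(2s)^d$. With probability at least $1/2$, its mass is at most $(4s)^d$. Averaging over the center gives $\Gamma_T\ge\frac12\int_0^T\omega(e^{-t/d}/4)\,dt$, and concavity gives the lower bound.

For $\alpha$-Hölder losses, the minimax regret is therefore $\Theta(\min\{T,d/\alpha\})$. In general, uniformly bounded regret is attainable by deterministic dynamics exactly under Dini's condition $\int_0^1\omega(s)\,ds/s<\infty$.

**Nonparametric spaces:** Let $\mathcal N(r)$ be the largest number of points that are pairwise more than $r$ apart. Disjointness of balls, property (P) and Lemma 1 give

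$$\sup_r\ r\min\{T,\log\mathcal N(2r)\}\ \le\ \Gamma_T\ \le\ 1+2\sum_k\epsilon_k\min\{T,\log\mathcal N(\sigma_k)\}.$$

If $\log\mathcal N(r)\asymp r^{-p}$ as $r\to0$, both sides are of constant order for $0<p<1$ and of order $T^{1-1/p}$ for $p>1$.

## 6 Conclusion

For deterministic full-information dynamics with a fixed number of players, the minimax regret in Lipschitz games is a truncated majorizing-measure functional of the decision space. With mixed strategies, optimism removes the horizon exactly when $\gamma_1$ is finite, and neither convexity nor smoothness is needed. We have not determined the optimal dependence on the number of players, and the lower bound does not cover players who choose their mixed strategies at random. Our results also do not decide whether constant regret is possible in nonsmooth convex games with only pure actions and subgradient feedback.
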